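# A comparative analysis of the cluster shapes produced by recursive bisecting K-means and PDDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an infinite data set filling an ellipse, bisecting K-means and Principal Direction Divisive Partitioning (PDDP) are known to make the same first cut. This paper studies the later cuts, for data uniformly distributed in a convex body. In the plane, the two algorithms can build the same tree only if the body is a rectangle or an isosceles right triangle. A closed-form linearized model is then given for the shape of a cluster close to a rectangular box. Under optimal K-means cuts, every box in every dimension is locally attracting. Under PDDP, locally attracting boxes exist up to dimension 6, and none exists from dimension 16 on. The results are applied to thin ellipses.

**Keywords:** Divisive clustering; K-means; principal direction divisive partitioning; random matrix products

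## 1. Introduction and problem statement

A bisecting algorithm divides a data set into two clusters, and its recursive use yields a binary tree, or *taxonomy*. Savaresi and Boley [8] compared bisecting K-means with PDDP [2] on data filling an ellipse. They showed that, with infinitely many points, both algorithms cut along the short axis.

Half an ellipse is not an ellipse, so this result describes only the root of the taxonomy. Two questions arise about the rest:

– for which data sets do the two algorithms build the same taxonomy?

– which shapes do the clusters take far from the root, and do they depend on the algorithm?

The first cut of an elliptical distribution is also covered by the theory of principal points [9]. For whole trees, the literature gives results on the decay of the distortion and of the cluster diameters [6,7,11]. These concern the size of the clusters. Limiting shapes have been studied for explicit geometric subdivision rules [1,12], and from that work we borrow the idea of following a random branch by a product of random matrices. We know of no such analysis for K-means or PDDP, where the cut depends nonlinearly on the whole cluster.

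Throughout, the data set is infinite and uniformly distributed in a convex body of $\mathbb R^p$, $p\ge2$. The contributions are the following.

– In the plane, the taxonomies can coincide only on rectangles and isosceles right triangles, however K-means is initialized (Proposition 1).

– If K-means always takes its best cut, every box is attracting: from a nearby body, most branches converge in shape to a box (Proposition 2).

– For PDDP, boxes are tested by the sign of a Lyapunov exponent. Some boxes are attracting if $p\le6$, and all are unstable if $p\ge16$ (Proposition 3).

– In any planar body, almost no PDDP branch converges to a nearly square rectangle, unless its clusters become exact rectangles. On suitable thin ellipses, a positive fraction of the optimal K-means branches have such limits (Propositions 4 and 5).

Section 2 fixes the definitions, Section 3 answers the first question, and Section 4 deals with the second.

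## 2. Recursive bisecting K-means and PDDP

Let $K$ be a convex body with centroid $w$ and covariance matrix $\Sigma$. A *cut* is a hyperplane dividing $K$ into bodies $K_L,K_R$, with centroids $w_L,w_R$ and volume fractions $\pi_L,\pi_R$. The mean squared distance of a point from the centroid of its piece is

$$J=\operatorname{tr}\Sigma-G,\qquad G=\pi_L\pi_R|w_L-w_R|^2. \tag{1}$$

**The algorithms.**

– A *K-means equilibrium* is a cut which is the perpendicular bisector of $w_L$ and $w_R$.

– A *K-means cut* is a cut minimizing $J$. It is always an equilibrium.

– A *PDDP cut* passes through $w$ and is orthogonal to a leading eigenvector of $\Sigma$.

A K-means tree, or a PDDP tree, is obtained by applying the corresponding cut recursively, with ties broken arbitrarily. Probabilities refer to a point $x$ drawn uniformly from $K$, and $K_n$ is the cluster of depth $n$ containing $x$. Thus each child is selected with probability equal to its volume fraction.

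**Remarks.**

Both rules are continuous in the following sense: if convex bodies converge to a convex body $K$, every limit of their cuts is a cut of $K$ for the same rule.

On a rectangular box, the K-means cuts are exactly the midplanes which halve a longest side. To see this, let $u$ be the unit normal of a K-means cut. The variable $Y=u\cdot(x-w)$ has a symmetric log-concave density. A log-concave density on a bounded interval has only one two-cluster equilibrium [10], so the cut is $Y=0$ and $G=(E|Y|)^2$. Since $|Y|$ has a non-increasing density, it is a mixture of uniform variables on intervals $[0,b]$. Hence $G\le\frac34EY^2$, with equality only if $Y$ is uniform, that is, only if $u$ is parallel to a side. The claim follows.

PDDP makes the same cut when the longest side is unique.

**Convergence to a box.**

Given a box $B$, let $B_n$ be obtained by halving a longest side $n$ times. For large $n$ this box is *balanced*, meaning that no side exceeds twice another. From then on, $B_{n+p}$ is congruent to $B_n/2$. Put

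$$D_n(B)=2^{n/p}\operatorname{dist}(K_n,B_n),$$

where dist is the Hausdorff distance minimized over rigid motions. We use three terms.

– The branch *converges to the box* $B$ if $D_n(B)\to0$.

– $B$ is *attracting* if, for every $\eta>0$, the following holds for all convex bodies close enough to $B$ and all their trees. With probability at least $1-\eta$, we have $\sup_nD_n(B)\le\eta$ and the branch converges to some box.

– $B$ is *unstable* if, for some $\eta>0$, there are convex bodies arbitrarily close to $B$ having trees in which $\sup_nD_n(B)>\eta$ almost surely.

Let $\langle t\rangle$ be the distance from $t$ to the nearest integer. The *separation* of two sides of a box is

$$\theta=\langle\log_2(\text{ratio of their lengths})\rangle\in[0,1/2].$$

Halving a side does not change it. A square has $\theta=0$, and a rectangle of ratio $\sqrt2$ has $\theta=1/2$.

## 3. Planar data sets on which the taxonomies coincide

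In this section $p=2$, and $x,y$ denote coordinates. A cut is called *common* if it is both a PDDP cut and a K-means equilibrium. An isosceles right triangle is called a *half-square*.

(a) *Equations of a common cut.* Place the cut on the line $x=0$. The centroids $w_L,w_R$ are mirror images and $w$ lies on the cut, so the pieces have equal areas. Moreover $\Sigma$ is diagonal. Therefore

$$\int_K\operatorname{sgn}x=\int_Kx=\int_Ky\operatorname{sgn}x=\int_Kxy=0. \tag{2}$$

(b) *If one piece of a common cut is a triangle or a rectangle, the other is its mirror image.* Let $f_1(t),f_2(t)$ be the lengths of the sections of the two pieces at distance $t$ from the cut. By Eq. (2), $f_2-f_1$ is orthogonal to $1$ and $t$. If it changes sign at most once, it therefore vanishes.

Suppose the first piece is a triangle. Then $f_1$ decreases linearly to zero, while $f_2$ is concave on its support and $f_2(0)=f_1(0)$. There is at most one sign change, so $f_2=f_1$. A convex piece with linear section length has straight upper and lower boundaries. The second piece is thus a triangle, and its centroid determines its apex.

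Suppose the first piece is a rectangle. Convexity of $K$ confines the second piece to the same horizontal strip. Hence $f_2\le f_1$ on the support of $f_1$, and $f_2\ge f_1$ outside it. Again $f_2=f_1$, and the claim follows.

(c) *A common cut dividing a quadrilateral into two quadrilaterals is an axis of symmetry.* Such a cut crosses two opposite sides. We first use the first two equations in (2), together with the consequence

$$\int_Kxy\int_K|x|=\int_Kx^2\int_Ky\operatorname{sgn}x. \tag{3}$$

These three equations are preserved when $y$ is replaced by $\alpha y+\beta x+\text{const}$, $\alpha\ne0$. So we may assume that the crossed sides lie on $y=\pm(1+tx)$, with $t\ge0$.

Let $x_+,x_->0$ be the abscissas of the upper and lower outer vertices of $K_R$. Put $S=x_++x_-$, $\Pi=x_+x_-$ and $\Delta=x_+-x_-$. Integration over $K_R$ gives

$$A:=\int1=S+t\Pi,\qquad m:=3\int x=SA-\Pi,\qquad 6\int x^2=Sm-\Pi A,$$

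$$3\int y=(1+tA)\Delta,\qquad 6\int xy=(1+tA)\Delta S.$$

The mirror image of $K_L$ obeys the same formulas with $-t,S',\Pi',\Delta'$, and it has the same $A$ and $m$. Eliminating $S$ and $S'$, we find

$$(1+tA)\Pi=A^2-m=(1-tA)\Pi'>0. \tag{4}$$

Let $W=6\int_Kx^2=(S+S')m-(\Pi+\Pi')A$. The two expressions for $m$ give $m(S-S')=S'\Pi-S\Pi'$. Consequently

$$2mS-W=\Pi(A+S')+\Pi'(A-S)=2\Pi S', \tag{5}$$

and likewise $2mS'-W=2\Pi'S$. Equation (3) reads

$$(1+tA)\Delta\,(2mS-W)=(1-tA)\Delta'\,(2mS'-W).$$

By Eqs (4) and (5), it reduces to $\Delta/S=\Delta'/S'$. Thus $(x'_+,x'_-)=\lambda(x_+,x_-)$ for some $\lambda>0$.

The two expressions for $m$ now give $(1-\lambda)(m-\lambda\Pi)=0$. By Eq. (5), $m-\lambda\Pi=W/(2S)>0$. Hence $\lambda=1$, and equality of the areas forces $t=0$.

The body is therefore symmetric in the new coordinates. The original equation $\int_Kxy=0$ then forces $\beta=0$, so it is symmetric in the original ones too.

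**Proposition 1.** *A planar convex body has a PDDP tree all of whose cuts are K-means equilibria if and only if it is a rectangle or a half-square.*

**Proof.** Halving a longest side of a rectangle is a common cut and produces rectangles. In a half-square, the variance along the hypotenuse is three times the variance across it. The axis of symmetry is thus a common cut, and it produces half-squares.

Conversely, suppose all cuts are common. In the coordinates of item (a), $G=(E|x|)^2$. The standard comparison of moments on convex bodies bounds this below by an absolute constant times $Ex^2\ge\frac12\operatorname{tr}\Sigma$. By Eq. (1), $E\operatorname{tr}\Sigma(K_n)\to0$. The squared diameter of a planar convex body is at most a constant times $\operatorname{tr}\Sigma$. So some cluster lies in the interior of $K$, and it is a polygon.

The two pieces of a $k$-gon have at most $k+4$ vertices in total. If $k\ge5$, one of them has fewer than $k$. The tree therefore contains a triangle or a quadrilateral.

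Suppose it contains a triangle. One piece of a triangle is always a triangle, so by (b) every triangle in the tree is isosceles and is cut into two right triangles. These are isosceles in turn, so they are half-squares.

Suppose it contains no triangle. By (c), every quadrilateral in the tree is an isosceles trapezoid cut along its axis. The pieces are isosceles trapezoids with a right angle, so they are rectangles.

In both cases some cluster is a rectangle or a half-square. By (b), its parent is the union of that cluster and its mirror image, hence again a rectangle or a half-square. Induction up to the root completes the proof. ∎

In particular, the two taxonomies of an ellipse always differ.

## 4. Limiting shapes of the clusters

Subsection 4.1 derives a dynamic model for clusters close to a box. Subsections 4.2 and 4.3 apply it to the two algorithms, and Subsection 4.4 returns to ellipses.

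### 4.1. The dynamic model of the shape

(a) *Parameterization.* A *near-box* is a polytope bounded by the $2p$ hyperplanes

$$x_i=\pm\ell_i+\sum_{j\ne i}\left(\tfrac12s_{ij}\pm d_{ij}\right)x_j,\qquad s_{ij}=s_{ji},$$

where $z=(s_{ij},d_{ij},d_{ji})_{i<j}$ is small. The $s_{ij}$ measure skew and the $d_{ij}$ measure taper.

By the inverse function theorem, every small perturbation of the facets of a box takes this form after a unique small rigid motion. Indeed, translations center the offsets, and to first order a rotation adds an arbitrary antisymmetric matrix to the slopes. Before this motion is made, $s_{ij}$ is, to first order, the sum of the mean $(i,j)$ slope and the mean $(j,i)$ slope.

(b) *Computation of the cut.* Work near a box whose longest side $i$ is being halved. For PDDP, assume that this side is strictly longest. Write the cut as $x_i=t+\sum_{j\ne i}\gamma_jx_j$, and put $r=\ell_i/\ell_j$.

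For K-means, the cut is close to the midplane by Section 2. In the exact box, to first order, the midpoint of $w_L,w_R$ has $i$-th coordinate $t/2$, and $w_R-w_L$ is parallel to

$$e_i-\sum_jk_j\gamma_je_j,\qquad k_j=\frac{2}{3r^2}.$$

The K-means iteration thus has Jacobian eigenvalues $1/2$ and $k_j$, all smaller than one. By the implicit function theorem, the nearby equilibrium is unique and smooth in $(\ell,z)$. The PDDP cut is smooth because the leading eigenvalue is simple.

The reflection $x\mapsto-x$ reverses $d$ and preserves $s$ and $\gamma$. So $d$ does not affect $\gamma$ to first order, and we may take $d=0$. The near-box is then, to first order, the image of the box under $I+\frac12(s_{ij})$. Transporting the centroids by this map, the K-means equilibrium condition becomes

$$\gamma_j=-\tfrac12s_{ij}+k_j\left(\gamma_j-\tfrac12s_{ij}\right).$$

For PDDP, to first order, $\Sigma_{ij}=s_{ij}(\ell_i^2+\ell_j^2)/6$ and $\gamma_j=-3\Sigma_{ij}/(\ell_i^2-\ell_j^2)$. In both cases

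$$\gamma_j=-\left(\tfrac12+c\right)s_{ij}+O(|z|^2),\qquad c=\begin{cases}\dfrac{2}{3r^2-2}&\text{for K-means},\\[2mm]\dfrac1{r^2-1}&\text{for PDDP}.\end{cases} \tag{6}$$

(c) *The model.* The child on side $\varepsilon=\pm1$ keeps the facet with slopes $\frac12s_{ij}+\varepsilon d_{ij}$, and the cut replaces the opposite facet. Hence, up to $O(|z|^2)$, for each $j\ne i$,

$$\begin{pmatrix}s_{ij}\\ d_{ij}\end{pmatrix}\longmapsto\frac12\begin{pmatrix}1-c&\varepsilon\\ \varepsilon(1+c)&1\end{pmatrix}\begin{pmatrix}s_{ij}\\ d_{ij}\end{pmatrix}, \tag{7}$$

and the other entries of $z$ are unchanged. Up to factors $1+O(|z|)$, the length $\ell_i$ is halved and the other lengths are preserved. Each child has probability $\frac12+O(|z|)$.

The *linear model* is Eq. (7) with independent fair signs and with the side lengths of the exact boxes $B_n$. The algorithms enter it only through $c$.

(d) *A criterion for attraction.* Let $B$ be a box, with all separations positive in the case of PDDP. Suppose that, starting from any balanced $B_n$, a block of $Np$ steps of the linear model satisfies

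$$E|z_{\rm end}|^q\le\rho\,|z_{\rm start}|^q \tag{8}$$

for some $N$, some $q>0$, some $\rho<1$, and a norm independent of the labelling of the sides. If sides are tied, we require this for every choice among them based on the earlier signs. We show that $B$ is then attracting, by a standard stochastic Lyapunov argument (see [5]).

Start first from a near-box. By (c), in a small neighborhood of the rescaled box, the true process satisfies Eq. (8) with some $\rho'<1$. Let $z_m$ be the state after $m$ blocks, and let $T$ be the first $m$ at which the cluster is outside this neighborhood. Then

$$E\big[|z_m|^q;\,T\ge m\big]\le\rho'^m|z_0|^q.$$

By Markov's inequality and a union bound, with probability $1-O(|z_0|^{q/2})$,

$$|z_m|\le|z_0|^{1/2}\rho'^{\,m/(2q)}\quad\text{for all }m\le T.$$

On this event the relative errors in the side lengths have sum $O(|z_0|^{1/2})$. If the start is close enough to the box, it follows that $T=\infty$ and that the branch stays as close to the exact boxes as we wish. Moreover $z_m\to0$, and each side length, corrected for its halvings, converges. By continuity, the side which is cut is eventually a longest side of the limiting box. So the branch converges to a box.

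Now let $K$ be any convex body near $B$. Choose $n$ so large that $B_n$ is balanced and that the depth-$n$ clusters of $B$ touching its boundary have total probability below $\eta/4$. If $K$ is close enough to $B$, the first $n$ levels of its tree are close to those of a tree of $B$. Each cluster corresponding to an interior one is bounded by exactly $2p$ cuts, since the other cuts along its branch stay at a positive distance. It is thus a near-box, as close to $B_n$ as we wish, and the previous argument applies.

### 4.2. The stability of boxes under K-means

**Proposition 2.** *In every dimension, every box is attracting for bisecting K-means with optimal cuts.*

**Proof.** Let

$$V(z)=\sum_{i<j}\left(3s_{ij}^2+d_{ij}^2+d_{ji}^2\right).$$

When side $i$ is cut, Eq. (7) gives

$$EV(z')=V(z)-\sum_{j\ne i}(2-c_j)(1+c_j)\,s_{ij}^2, \tag{9}$$

where $c_j$ is the coefficient for the pair $(i,j)$. Since $r\ge1$, Eq. (6) gives $0<c_j\le2$, with equality only if $r=1$. So $V$ does not increase in mean.

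Consider $4p$ steps from a balanced box. Each side is cut at least three times. Suppose the mean of $V$ does not decrease over these steps, and fix a pair $i,j$.

We claim that $s_{ij}=0$ just before each of the first five cuts of side $i$ or $j$. For a cut with $r>1$ this follows from Eq. (9). After a cut with $r=1$, say of side $i$, the next cut of the pair has $r=2$. Then $(-s_{ij}+\varepsilon d_{ij})/2$ must vanish for both signs, which proves the claim.

Both sides occur among the first three cuts of the pair. Equation (7) then shows that the initial values of $d_{ij}$ and $d_{ji}$ vanish as well. Hence $z=0$.

The mean decrease of $V$ is therefore a positive definite quadratic form. There are finitely many ways to resolve ties within a block, so Eq. (8) holds with $q=2$ and the norm $\sqrt V$. ∎

### 4.3. The stability of boxes under PDDP

(a) *The exponent.* In a balanced box, two sides of separation $\theta>0$ are cut alternately, with ratios $2^\theta$ and $2^{1-\theta}$. Let $c,c'$ be the corresponding PDDP coefficients, in the order in which they occur. The two cuts act on $(s,d,e)=(s_{ij},d_{ij},d_{ji})$ through the random matrix

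$$M=(P'+\varepsilon'Q')(P+\varepsilon Q).$$

Here, with $E_{kl}$ denoting the matrix units,

$$P=\operatorname{diag}\left(\tfrac{1-c}2,\tfrac12,1\right),\qquad Q=\tfrac12\big(E_{12}+(1+c)E_{21}\big),$$

$$P'=\operatorname{diag}\left(\tfrac{1-c'}2,1,\tfrac12\right),\qquad Q'=\tfrac12\big(E_{13}+(1+c')E_{31}\big).$$

For independent copies of $M$, define

$$\chi(\theta)=\lim_{N\to\infty}\frac1NE\log\|M_N\cdots M_1\|.$$

This does not depend on which cut comes first. We also set $\chi(0)=+\infty$.

(b) *Its sign.* We show that

$$\chi(\theta)<0\ \text{ if }\theta\ge\tfrac16,\qquad\chi(\theta)>0\ \text{ if }\theta\le\tfrac1{16}. \tag{10}$$

Put $\sigma=4^\theta+4^{1-\theta}$, which decreases from 5 to 4 on $[0,1/2]$. Then

$$|\det M|=\frac{cc'}4=\frac1{4(5-\sigma)}.$$

Since $3\chi\ge\log|\det M|$, we have $\chi>0$ when $\sigma>4.75$. At $\theta=1/16$, $\sigma=4.758\ldots$

For the other bound, let $g=(1-c+c^2)/3$, and define $g'$ likewise. If $gg'<1$, choose $\mu$ with $g'<\mu<1/g$, and let $V=3s^2+\mu d^2+e^2$. If $s'$ is the skew after the first cut, Eq. (7) gives

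$$EV(Mz)=V(z)-3(1-\mu g)s^2-3(\mu-g')Es'^2.$$

Over two applications of $M$, the decrease vanishes only if $s=d=e=0$. The products thus contract exponentially in mean square, and $\chi<0$. Finally,

$$gg'=\frac{3\sigma^2-21\sigma+37}{9(5-\sigma)^2}.$$

This is below one when $\sigma<(69-\sqrt{249})/12=4.4350\ldots$ At $\theta=1/6$, $\sigma=4.4347\ldots$

(c) *Growth in every direction.* We use the following result ([4]; [3, Part A, Chapter III]). If independent, identically distributed invertible matrices take finitely many values, with no common nonzero proper invariant subspace, then $\frac1NE\log|M_N\cdots M_1v|$ tends to the exponent uniformly over unit vectors $v$.

To check the hypothesis, take a nonzero subspace invariant under the four values of $M$. It is invariant under $Q'P$, $P'Q$ and $Q'Q=\frac14(1+c')E_{32}$. The first coordinate of $Q'Pv$ is $v_3/2$, and the second coordinate of $P'Qv$ is $(1+c)v_1/2$. So the subspace contains a vector with $v_2\ne0$. Applying $Q'Q$, $Q'P$ and $P'Q$ in succession produces nonzero multiples of all three basis vectors.

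(d) *Escape in the plane.* Let $p=2$, and fix $\theta$ with $\chi(\theta)>0$. Call a cluster, rescaled to unit area, *good* if:

– it is a near-box with $|z|\le\delta$;

– its side ratio is within $\delta$ of $2^\theta$ or $2^{1-\theta}$;

– its cut has $|t|,|\gamma|\le\delta$ relative to a midline.

We show that, for small $\delta$, *a branch starting from a good cluster with $z\ne0$ almost surely meets a cluster which is not good.*

It suffices to bound the increments of $\log|z|$, over blocks of good clusters, from below by bounded variables whose conditional means exceed a positive constant. The martingale strong law then contradicts $|z|\le\delta$ on a branch which stays good.

If $\theta>0$, item (c) gives a block over which the linear model increases $\log|z|$ by at least 1 in mean, for every $z\neq0$. The matrices are invertible. So for small $\delta$ the true increments are bounded and have mean at least $1/2$.

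If $\theta=0$, the ratios alternate between about 1 and about 2, and Eq. (6) fails at the former. Consider a good near-square, put $\nu=|z|+|\gamma|$, and let $C$ denote constants independent of $\delta$. The eigenvector equation is

$$\Sigma_{12}(1-\gamma^2)=-\gamma(\Sigma_{11}-\Sigma_{22}).$$

Here $\Sigma_{11}-\Sigma_{22}=O(\delta)$ and $\Sigma_{12}=s(\ell_1^2+\ell_2^2)/6+O(|z|^2)$. Hence $|s|\le C\delta\nu$, and the slopes of the child give

$$z'=\left(\frac{\gamma+\varepsilon d}2,\ \frac{d-\varepsilon\gamma}2,\ e\right)+O(\delta\nu).$$

Thus $|z'|$ is comparable to $\nu$. In particular,

$$|z'|\ge|z|/C,\qquad|z'|\ge|s|/(C\delta). \tag{11}$$

The next cut obeys Eq. (7) with $c=\frac13+O(\delta)$. It reduces the norm by at most a constant factor, and it produces a near-square of skew

$$s''=\frac{\gamma+\varepsilon d}6+\frac{\varepsilon'e}2+O(\delta\nu).$$

For at least one of the four pairs of signs, $|s''|\ge|z|/C$. Now apply Eq. (11) to this new near-square. Over four cuts of good clusters, $\log|z|$ always changes by at least $-C$. On an event of probability at least $1/5$, either a cluster fails to be good or the change is at least $\log(1/\delta)-C$. For small $\delta$ this gives the required positive mean.

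**Proposition 3.** *Under PDDP, a box is attracting if $\chi<0$ for every pair of its sides, and unstable if $\chi>0$ for some pair. In particular, the box with sides $2^{1/p},2^{2/p},\ldots,2$ is attracting for $p\le6$, and every box is unstable for $p\ge16$.*

**Proof.** The linear model is block diagonal, with one block for each pair of sides. If all the exponents are negative, the logarithm of the norm of a long enough product has negative mean. A small power $q$ of that norm then has mean below one, which is Eq. (8).

Suppose $\chi>0$ for some pair. Write $B=R\times B'$, where $R$ is the rectangle spanned by that pair. Replace $R$ by a planar near-box with small $z\ne0$. The covariance of a product is block diagonal. So there is a PDDP tree in which each cut either halves a side of the second factor or is a PDDP cut of the planar factor. The finitely many cuts needed to balance $R$ keep $z$ small and nonzero, because Eq. (7) is invertible.

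Suppose $\sup_nD_n(B)\le\eta$ with $\eta$ small. A cluster and its child can be close to $B_n$ and $B_{n+1}$ only if the cut is close to a midplane halving a longest side. By induction, the sides of the planar factor remain close to those of $R$ up to powers of two. This factor is thus cut infinitely often and stays good once $R$ has been balanced. By item (d), that has probability zero.

The last assertions follow from Eq. (10). The stated box has all separations at least $1/p$. In any box, two of the $p$ numbers $\log_2\ell_i$ are within $1/p$ of each other modulo one. ∎

The next result makes no assumption of closeness to a box.

**Proposition 4.** *In any PDDP tree of any planar convex body, the following holds almost surely. If the branch converges to a rectangle with $\chi(\theta)>0$, in particular with $\theta\le1/16$, then $K_n$ is exactly a rectangle for all large $n$.*

**Proof.** Along a convergent branch, the clusters are eventually close to balanced rectangles, and the cuts are close to midlines halving a longest side.

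Consider successive blocks of eight cuts. With conditional probability bounded away from zero, a block either violates this description or selects opposite children at its first two cuts in each direction. In the latter case all four sides are replaced by new cuts. By the conditional Borel–Cantelli lemma, almost every convergent branch therefore consists eventually of quadrilaterals, and these have $z\to0$.

Countably many of the neighborhoods supplied by item (d) cover $\{\chi>0\}$, and the tree has countably many clusters. By item (d), almost every branch that eventually stays good for one of these neighborhoods has $z=0$ from then on. ∎

### 4.4. Thin ellipses

Fix a planar convex body $K$, and let

$$K^a=\{(x_1,ax_2):(x_1,x_2)\in K\}.$$

If $K$ is the unit disc, this is the ellipse of [8], with semi-axes 1 and $a$.

**Proposition 5.** *For each algorithm there is a function $\psi(x_1)$, depending on $K$, with the following property. Put $\theta_a=\langle\psi(x_1)-\log_2a\rangle$, take any trees of $K^a$, and let $a\to0$.*

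– *For K-means with optimal cuts, the branch converges to a rectangle with probability tending to one. The separation $\theta$ of the limit satisfies $\theta-\theta_a\to0$ in probability.*

– *For PDDP, the same holds on the event $\theta_a\ge1/6$, up to an event of vanishing probability.*

**Proof.** Let $f(x_1)$ be the length of the vertical section of $K$. Let $I_n(x_1)$ be the intervals obtained by running the algorithm on the line, with density proportional to $f$. These cuts are unique, by Section 2. Since $f$ is concave, the centroid of every interval lies in its middle third. It follows that each cut does too, so the intervals shrink geometrically.

Restrict $x_1$ to a compact interval inside the support of $f$, and fix a large depth $n_0$. As $a\to0$, the clusters of that depth, stretched back to $K$, tend to the vertical slices over the intervals $I_{n_0}$. In $K^a$ their cuts have slopes $O(a)$ relative to the vertical, because the vertical component of $w_R-w_L$ and the entry $\Sigma_{12}$ are $O(a)$. Their upper and lower boundaries have slopes $O(a)$ relative to the horizontal.

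Consider a later cluster of length $L$ and height about $h=af(x_1)$, bounded by two cuts of slopes at most $\alpha$. Assume $L\ge\Lambda h$, where $\Lambda$ is a large absolute constant. After the axes are rescaled by $L$ and $h$, the cluster differs from a unit square by at most

$$\omega=C_1L+C\alpha h/L.$$

Here $C$ is absolute, and $C_1$ depends only on $K$ and the chosen compact interval.

Let $\hat t$ and $\hat\gamma=\gamma h/L$ be the offset and slope of the rescaled cut. They are small when $\omega$ is small, by continuity over the compact range $0\le h/L\le1/\Lambda$. The K-means equilibrium equations give

$$\hat t=\hat t/2+O(\omega+|\hat\gamma|),\qquad\hat\gamma=(h/L)^2\,O(\omega+|\hat\gamma|).$$

For PDDP, $\hat t=O(\omega)$, $\Sigma_{12}=O(Lh\omega)$, and $\Sigma_{11}-\Sigma_{22}$ is of order $L^2$. In both cases

$$\hat t=O(\omega),\qquad\gamma=O\big(C_1h+\alpha/\Lambda^2\big). \tag{12}$$

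For large $\Lambda$, induction shows that all slopes remain $O(a)$ while $L\ge\Lambda h$. Each cut halves $L$ up to a factor $1+O(\omega)$, and these errors have sum $O(|I_{n_0}|)+o(1)$ as $a\to0$. The same estimate on the line shows that $2^n|I_n(x_1)|$ has a positive limit. Define

$$\psi(x_1)=\log_2\frac{\lim_n2^n|I_n(x_1)|}{f(x_1)}.$$

At the first depth where $L<\Lambda h$, the cluster, scaled to unit area, is within $o(1)$ of a rectangle of bounded side ratio. The separation of that rectangle is $\theta_a+O(|I_{n_0}|)+o(1)$.

Apply Proposition 2 along convergent subsequences of these rectangles. For PDDP apply Proposition 3, noting that the numerical inequality used for Eq. (10) is strict at $1/6$. Finally, let $n_0\to\infty$ and let the compact interval exhaust the support. ∎

For fixed $x_1$, the number $\theta_a$ is uniform on $[0,1/2]$ when $\log_2a$ is uniform on an interval of length one. Hence, for K-means,

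$$\limsup_{a\to0}P\big(\text{the branch converges to a rectangle with }\theta\le\tfrac1{16}\big)\ge\tfrac18.$$

By Proposition 4, PDDP almost never has such a limit, except on branches whose clusters become exact rectangles.

### 4.5. K-means versus PDDP: concluding remarks

The comparison, for infinite data sets uniform on a convex body, can be summarized as follows.

– Agreement at the root of an ellipse never extends to the whole tree. In the plane, complete agreement requires a rectangle or a half-square.

– Near a box, optimal K-means cuts remove skew and taper on most branches, in every dimension. The reason is that the coefficient $c$ in Eq. (6) never exceeds 2, which is exactly the bound required by Eq. (9).

– For PDDP, the coefficient is unbounded as two sides approach equal length. In high dimension, repeated halving necessarily brings two sides close in length, and every box is unstable.

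Two questions are left open. The attraction results are local, and we have not proved that K-means branches converge to boxes almost surely from a general convex body. We have also not decided whether PDDP has attracting boxes for $7\le p\le15$, which depends on the sign of $\chi$ between $1/16$ and $1/6$.

## References

[1] I. Bárány, A.F. Beardon and T.K. Carne, Barycentric subdivision of triangles and semigroups of Möbius maps, *Mathematika* **43** (1996), 165–171.

[2] D.L. Boley, Principal Direction Divisive Partitioning, *Data Mining and Knowledge Discovery* **2**(4) (1998), 325–344.

[3] P. Bougerol and J. Lacroix, *Products of Random Matrices with Applications to Schrödinger Operators*, Birkhäuser, 1985.

[4] H. Furstenberg and Y. Kifer, Random matrix products and measures on projective spaces, *Israel J. Math.* **46** (1983), 12–32.

[5] H.J. Kushner, *Stochastic Stability and Control*, Academic Press, 1967.

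[6] M. McCartin-Lim, A. McGregor and R. Wang, *Approximate principal direction trees*, ICML, 2012, arXiv:1206.4668.

[7] A.B. Nobel, Recursive partitioning to reduce distortion, *IEEE Trans. Inform. Theory* **43** (1997), 1122–1133.

[8] S.M. Savaresi and D.L. Boley, A comparative analysis on the bisecting K-means and the PDDP clustering algorithms, *Intelligent Data Analysis* **8** (2004), 345–362.

[9] T. Tarpey, L. Li and B. Flury, Principal points and self-consistent points of elliptical distributions, *Ann. Statist.* **23** (1995), 103–112.

[10] A.V. Trushkin, Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions, *IEEE Trans. Inform. Theory* **28** (1982), 187–198.

[11] N. Verma, S. Kpotufe and S. Dasgupta, *Which spatial partition trees are adaptive to intrinsic dimension?*, UAI, 2009, arXiv:1205.2609.

[12] S. Volkov, Random geometric subdivisions, *Random Structures & Algorithms* **43** (2013), 115–130.
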